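# Approachability with public memory: the worst-case exponent is quadratic in the number of actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many states does an automaton need in order to approach a convex approachable set up to a distance $\delta$? In a finite game with action sets $I$ and $J$, Lehrer and Solan (2009) obtained $O(\delta^{-2|I||J|})$. We determine the order of the optimal worst-case exponent, as $\delta\to0$, for automata whose state is known to the opponent. These include automata with deterministic transitions. The exponent is $\Theta(\min\{|I|,|J|\}^2)$. A player with $m$ actions never needs an exponent above $\lfloor m^2/4\rfloor$, whatever the number of opponent actions and the dimension of the payoffs. In an explicit $m\times m$ game he needs at least $\lfloor m/4\rfloor^2$. The same lower bound holds for calibrated forecasting of $m$ outcomes with public memory. Both bounds rest on an exact characterization of the closed sets that can be approached with $n$ public states.

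*JEL classification:* C61, C72, C73

*Keywords:* Approachability; Repeated games; Vector payoffs; Automata; Bounded memory; Calibration

## 1. Introduction

Blackwell (1956) identified the convex sets to which a player in a repeated game with vector payoffs can force the average payoff to converge. His strategy uses unbounded memory. Lehrer and Solan (2009) proved that finite automata can get arbitrarily close to a closed set exactly when it contains a convex approachable set. They also bounded the cost of precision: with action sets $I$ and $J$, a distance $\delta$ is achieved with $O(\delta^{-2|I||J|})$ states.

Their automaton counts how often each pair of actions was played. One may instead record an approximate payoff vector, but the dimension of the payoffs can itself be of order $|I||J|$. At the other extreme, storing a single mixed action to precision $\delta$ takes about $\delta^{-(|I|-1)}$ states. This leaves two questions. Does the exponent have to grow with the complexity of the environment? Does the player have to remember much more than the mixed action he is about to use?

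The answer to the first question is negative. A player with $m$ actions needs only $\delta^{-\lfloor m^2/4\rfloor-o(1)}$ states, for every finite action set of the opponent and every convex approachable target. With two actions he needs $\delta^{-1-o(1)}$ states, and with three actions $\delta^{-2-o(1)}$. If it is the opponent who has $m$ actions, an exponent $5m^2/4$ suffices.

The answer to the second question is positive when memory is *public*, that is, when the opponent knows the state of the automaton. This is automatic when transitions are deterministic, as they are in Neyman (1985), Rubinstein (1986), and the constructions of Lehrer and Solan. Keeping the empirical distribution of action pairs nearly symmetric in an $m\times m$ game requires order $\delta^{-\lfloor m/4\rfloor^2}$ public states. Thus the player must store as much information as is contained in order $m$ mixed actions, however slowly he is allowed to converge. We do not prove this lower bound for automata with hidden random transitions.

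Both results come from a static description of public memory. An automaton with $n$ states amounts to $n$ linear scores on the weights that can be given to the constraints defining the target. The highest score must always select a mixed action that is safe for the weighted constraint. The upper bound then becomes a question about solving a matrix game with linear tests, and the lower bound a question about piecewise affine convex functions.

Earlier quantitative work mostly concerns particular objectives. Meron and Feder (2004) and Dar and Feder (2011) study finite-state prediction of scalar sequences. Srinivas et al. (2022), Peng and Zhang (2023), and Peng and Rubinstein (2023) study memory for learning from many experts. The lower bound of Peng and Zhang counts the mixed actions that a learner must be able to play. Such a count cannot give an exponent above $m-1$. Perchet (2014) surveys approachability, including bounded memory. The use of weights on constraints goes back to Blackwell; see also Abernethy et al. (2011). Partitions defined by linear scores are familiar from elicitation (Lambert and Shoham, 2009). Other borrowed ideas are credited where they are used.

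Section 2 contains two examples. Section 3 gives the model and the results, and Section 4 their implications. The proofs appear in Section 5.

## 2. Two examples

Suppose that player 1 guesses a bit, and wishes to do as well as each of the two constant guesses. Give weight $\lambda$ to his regret with respect to the guess 1, and weight $1-\lambda$ to his regret with respect to the guess 0. If he guesses 1 with probability $p$, his weighted regret is $\lambda-p$ or $p-\lambda$, depending on the bit.

The mixed action $p_s=(2s-1)/2n$ keeps the weighted regret at most $1/2n$ for $\lambda\in[(s-1)/n,s/n]$. This interval is exactly the region in which the score $2\lambda p_s-p_s^2$ is the highest of the $n$ scores. Theorem 4 below therefore gives an automaton with $n$ states and regret $1/2n$. No public automaton of this size does better, because the $n$ intervals have to cover $[0,1]$. Here it is enough to remember the mixed action.

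The second example is the *symmetry game*. Let $I=J=\{1,\dots,m\}$, and let the payoff be the matrix
$$v_{i,j}=\tfrac12\big(e_ie_j^\top-e_je_i^\top\big).$$
The target is $\{0\}$: each pair $(i,j)$ should occur as often as $(j,i)$. It is approachable, since the expected payoff is zero when the two players use the same mixed action.

The weighted constraints are now the skew-symmetric matrices $A$, and player 1 needs a mixed action $p$ with $pA\le\delta$. Informally, when $A$ is close to a matrix with a large kernel, the right $p$ depends on a small residual game played on that kernel. Evaluating the residual game by linear scores requires precise knowledge of a large part of the kernel, which has order $m^2$ parameters.

## 3. The model and main results

### 3.1. Repeated games with vector payoffs

A game consists of finite action sets $I$ and $J$, each with at least two elements, and payoffs $v_{i,j}\in\mathbb R^d$ of Euclidean norm at most 1. Actions are chosen simultaneously and then observed. We extend $v$ bilinearly to mixed actions. The average payoff in the first $t$ stages is $\bar x_t$, and $B(F,\delta)=\{x:d(x,F)\le\delta\}$.

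**Definition 1.** A strategy $\sigma$ of player 1 *approaches* $F$ if for all $\varepsilon,\eta>0$ there is $t_0$ such that, for every strategy $\tau$ of player 2,
$$\mathbf P_{\sigma,\tau}\Big(\sup_{t\ge t_0}d(\bar x_t,F)\ge\varepsilon\Big)<\eta .$$
A set is *approachable* if some strategy approaches it.

We write $\Delta_N$ for the probability simplex in $\mathbb R^N$. Inequalities between vectors are coordinatewise, and a number added to a matrix is added to each entry. For a real matrix $A$, let $\operatorname{val}(A)=\min_p\max_j(pA)_j$.

### 3.2. Automata and menus

An *automaton* has finitely many states, an initial distribution, a mixed action $p_s$ for each state $s$, and a transition rule. The rule assigns a distribution over states to each state and pair of realized actions. The *size* of the automaton is its number of states.

**Definition 2.** An automaton *publicly approaches* $F$ if it satisfies Definition 1 even when player 2 observes its current and past states.

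Let $n_{\rm pub}(F,\delta)$ be the least size of an automaton that publicly approaches $B(F,\delta)$. Let $n_{\rm det}(F,\delta)$ be the least size of an automaton with deterministic transitions that approaches $B(F,\delta)$. Such an automaton may use mixed actions.

We have $n_{\rm pub}\le n_{\rm det}$. Indeed, fixing an initial state of positive probability preserves Definition 1, and with deterministic transitions player 2 can then compute the state.

Consider a finite list of inequalities $\langle u_h,x\rangle\le c_h$, $h=1,\dots,N$. Define $I\times J$ matrices by
$$g_h(i,j)=\langle u_h,v_{i,j}\rangle-c_h,\qquad A(\lambda)=\sum_h\lambda_hg_h\quad(\lambda\in\Delta_N).$$

**Definition 3.** A *menu* of size $n$ for the list consists of pairs $(x_s,p_s)\in\mathbb R^N\times\Delta(I)$, $s=1,\dots,n$, such that $p_sA(\lambda)\le0$ whenever $\lambda\in\Delta_N$ and $s$ maximizes $\langle\lambda,x_s\rangle$.

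### 3.3. The main results

Let $e(m_1,m_2)$ be the supremum of
$$\limsup_{\delta\to0}\frac{\log n_{\rm pub}(F,\delta)}{\log(1/\delta)}$$
over all games with $|I|=m_1$ and $|J|=m_2$, in any dimension, and all sets $F$ that contain a convex approachable set.

**Theorem 1.** *Let $m=\min\{m_1,m_2\}$. Then*
$$\max\big\{m-1,\lfloor m/4\rfloor^2\big\}\le e(m_1,m_2)\le\min\big\{\lfloor m_1^2/4\rfloor,\lfloor5m_2^2/4\rfloor\big\}.$$
*In particular, $e(m_1,m_2)=\Theta(m^2)$, $e(2,m_2)=1$, and $e(3,m_2)=2$ for $m_2\ge3$. The same statements hold with $n_{\rm det}$ in place of $n_{\rm pub}$.*

The next two theorems give the bounds in a more precise form.

**Theorem 2.** *Let $e=\min\{\lfloor|I|^2/4\rfloor,\lfloor5|J|^2/4\rfloor\}$. There is $C$, depending only on $|I|$ and $|J|$, such that for every set $F$ containing a convex approachable set and every $\delta\in(0,1/2)$,*
$$n_{\rm det}(F,\delta)\le\delta^{-e}\exp\big(C\sqrt{\log(1/\delta)}\big).$$

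**Theorem 3.** *For every $m\ge4$ there is $c>0$ such that, in the symmetry game with $m$ actions and for all $\delta\in(0,1/2)$,*
$$n_{\rm pub}(\{0\},\delta)\ge c\,\delta^{-\lfloor m/4\rfloor^2}.$$
*The bound holds even if we only require $\limsup_t|\bar x_t|\le\delta$ almost surely, against every opponent who observes the states.*

The characterization behind these bounds loses no states.

**Theorem 4.** *A closed set is publicly approached by an automaton of size at most $n$ if and only if it contains the solution set of a finite list of linear inequalities that has a menu of size at most $n$.*

**Remark 1.** Lehrer and Solan also allow hidden random transitions. Theorem 2 applies to their model and improves their Theorem 3. Whether hidden transitions can lower the order of the exponent remains open, as does the leading constant in Theorem 1.

**Remark 2.** The results concern the long run. We give no bound on the convergence time of the automata in Theorem 2, and Theorem 3 assumes none.

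## 4. Implications: many opponents, imitation and calibration

### 4.1. Many opponents

In a finite multi-player game, a player may regard all the others as one opponent. The exponent $2|I||J|$ then grows exponentially with the number of players. Theorem 2 removes this dependence from the exponent.

**Corollary 1.** *Fix a finite multi-player game with vector payoffs and a player with $m\ge2$ actions. He can approach, up to $\delta$, any convex set that is approachable for him, using $\delta^{-\lfloor m^2/4\rfloor-o(1)}$ states.*

### 4.2. Imitation in an unknown symmetric game

Feldman et al. (2010) showed that a player in a symmetric game can earn asymptotically as much as his opponent without observing any payoffs. Call an automaton a *$\delta$-imitator* if, for every matrix $u$ with entries in $[-1,1]$, it ensures that almost surely
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\big(u(i_t,j_t)-u(j_t,i_t)\big)\ge-\delta$$
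against every opponent who observes its states. The average equals $2\langle u,\bar x_T\rangle$, where $\bar x_T$ is the average payoff in the symmetry game. Theorems 2 and 3 give the following.

**Corollary 2.** *For fixed $m\ge4$, the smallest $\delta$-imitator with $m$ actions has between $c\,\delta^{-\lfloor m/4\rfloor^2}$ and $\delta^{-\lfloor m^2/4\rfloor-o(1)}$ states.*

### 4.3. Calibration

A forecasting automaton announces at each stage a random forecast $f_t$ from a finite subset of $\Delta_m$, and then observes an outcome $j_t$. Following Foster and Vohra (1998), call it *$\delta$-calibrated* if almost surely
$$\limsup_{T\to\infty}\sum_f\Big|\frac1T\sum_{t\le T:\,f_t=f}(e_{j_t}-f)\Big|\le\delta .$$

**Corollary 3.** *For fixed $m\ge4$, a forecasting automaton that is $\delta$-calibrated against every opponent who observes its states has at least $c\,\delta^{-\lfloor m/4\rfloor^2}$ states.*

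To see this, play the symmetry game by drawing $i_t$ from $f_t$. No states are added, because the transition can draw $f_t$ from its conditional distribution given the state and $i_t$. Since
$$2v(f,j)=f(e_j-f)^\top-(e_j-f)f^\top,$$
calibration and the martingale law of large numbers give $\limsup|\bar x_T|\le\delta$. Theorem 3 applies.

## 5. Proofs

Throughout, $c$ and $C$ denote positive constants that depend only on the numbers of actions. They may change from line to line. We use four lemmas.

**Lemma 1.** *Let $F$ be closed. Suppose that an automaton of size $n$ ensures $d(\bar x_t,F)\to0$ almost surely against every opponent who observes its states. Then there is a nonempty polytope $G\subseteq F$ such that every finite list of linear inequalities valid on $G$ has a menu of size at most $n$.*

A *decision tree* is a finite binary tree whose root is the cube of matrices with entries in $[-4,4]$. Each inner node splits its set into $\{f\ge0\}$ and $\{f<0\}$ for some affine function $f$. Rounding an affine function to a grid can be done by a sequence of such splits. We count only nonempty leaves.

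**Lemma 2.** *Consider a list of inequalities with $|u_h|,|c_h|\le1$, and let $\delta\in(0,1/2)$. Suppose that there is a decision tree with $n$ leaves, and for each leaf a mixed action $p$ with $pA(\lambda)\le\delta$ for all $A(\lambda)$ in that leaf. Then an automaton with deterministic transitions and at most $Cn\log(1/\delta)$ states approaches $\{x:\langle u_h,x\rangle\le c_h+C\delta\text{ for all }h\}$.*

**Lemma 3.** *For $\delta\in(0,1/2)$ there is a decision tree on the $m\times m'$ matrices with at most*
$$\delta^{-\lfloor m^2/4\rfloor}\exp\big(C\sqrt{\log(1/\delta)}\big)$$
*leaves, each of which has one of the following properties.*

(a) *Some $p\in\Delta_m$ satisfies $pA\le\delta$ for all $A$ in the leaf.*

(b) *Some set of at most $2m$ columns forms a submatrix of positive value for all $A$ in the leaf.*

For the last lemma, let $k$ be even. Let $\mathcal S$ be the space of skew-symmetric $k\times k$ matrices, and fix an orthogonal matrix $\Omega\in\mathcal S$. Put $\mathcal E=\mathbb R^{k\times k}\times\mathcal S$, and let $\mathbb B_R$ be its closed ball of radius $R$ around 0. For $\zeta=(Y,Z)\in\mathcal E$, define
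$$W(\zeta)=Z-Y^\top\Omega Y .$$

**Lemma 4.** *There is $R\ge1$, depending only on $k$, with the following property. Let $\Phi$ be the maximum of finitely many affine functions $\ell_s$ on $\mathcal E$, with cells $P_s=\{\ell_s=\Phi\}$. Suppose that for every $s$ there is $y_s\in\Delta_k$ with $y_sW(\zeta)\le1/R$ on $P_s\cap\mathbb B_R$. Then there are $s$, a point $\zeta\in P_s\cap\mathbb B_R$, and a linear function $f(Y,Z)=\langle\eta,Y\rangle+\langle\xi,Z\rangle$ with $\xi\in\mathcal S$, such that*
$$\|f\|\le R,\qquad|\det\xi|\ge1/R,\qquad f\le R\ \text{ on }P_s-\zeta .$$

### 5.1. Proofs of Lemma 1 and Theorem 4

Consider the automaton of Lemma 1. Let $\pi(s'|s,j)$ be its transition probability, averaged over its own action. Among the states that can be reached with positive probability, choose a minimal nonempty set $S$ that is closed under $\pi$.

Let $\mathcal O$ be the polytope of distributions $\mu$ on $S\times J$ that satisfy
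$$\sum_j\mu(s',j)=\sum_{s,j}\mu(s,j)\pi(s'|s,j)\qquad(s'\in S).$$
Let $G$ be its image under $\mu\mapsto\sum_{s,j}\mu(s,j)v(p_s,j)$.

By minimality, every fully mixed stationary strategy of player 2 makes $S$ irreducible. Hence $\mathcal O$ has a strictly positive element, and such elements are dense in $\mathcal O$. Given one of them, player 2 can reach $S$ with positive probability and then play $j$ at $s$ with probability proportional to $\mu(s,j)$. On that event the average payoff converges almost surely to the image of $\mu$. Thus $G\subseteq F$.

Take a list of inequalities valid on $G$, and write $g=(g_1,\dots,g_N)$. Each function $\sum\mu(s,j)g_h(p_s,j)$ is nonpositive on $\mathcal O$. Linear programming duality gives vectors $x_s\in\mathbb R^N$ with
$$g(p_s,j)\le\sum_{s'}\pi(s'|s,j)\,x_{s'}-x_s\qquad(s\in S,\ j\in J).$$
If $s$ maximizes $\langle\lambda,x_s\rangle$, taking the inner product with $\lambda$ gives $p_sA(\lambda)\le0$. This proves Lemma 1. Applied to a list that defines $G$, it also proves the "only if" part of Theorem 4.

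For the converse we use the following observation.

**(P)** *Suppose that $\Psi$ maps the states of an automaton to $\mathbb R^N$. Suppose also that, at every state and against every $j$, the expectation of $g(i,j)$ is at most the expected increment of $\Psi$. Then the automaton publicly approaches the solution set of the list.*

Indeed, the increments of $\Psi$ telescope and $\Psi$ is bounded. By the Azuma–Hoeffding inequality, the probability that the average of $g_h$ exceeds $\varepsilon$ at stage $t$ is exponentially small in $t$, uniformly over the opponent's strategies. Summing over $t$ and using compactness of the set of feasible payoffs gives (P).

Now take a menu of size $n$. For fixed $s$ and $j$, the function $\lambda\mapsto\langle\lambda,g(p_s,j)\rangle$ is nonpositive on the cone
$$\{\lambda\ge0:\langle\lambda,x_{s'}-x_s\rangle\le0\text{ for all }s'\}.$$
By Farkas' lemma there are $\alpha_{s,j}(s')\ge0$ such that
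$$g(p_s,j)\le\sum_{s'}\alpha_{s,j}(s')(x_{s'}-x_s).\tag{1}$$
Let the automaton play $p_s$ at $s$, and move to $s'\ne s$ with probability $\alpha_{s,j}(s')/M$, where $M$ is large. Then (P) holds with $\Psi(s)=Mx_s$. ∎

### 5.2. Proof of Lemma 2

**Step 1** (*From the tree to a menu*). Pull the tree back to $\Delta_N$ by $\lambda\mapsto A(\lambda)$, and delete every split that has an empty side. Let $p_s$ be the mixed action of leaf $s$. Let $f_{s,l}$ be the $l$-th test on the path to $s$, signed so as to be nonnegative on that leaf. For $K>1$, define $x_s$ by
$$\langle\lambda,x_s\rangle=\sum_lK^{-l}f_{s,l}(A(\lambda))\qquad(\lambda\in\Delta_N).$$

Suppose that $s$ is a maximizer at points $\lambda_K\to\lambda$, along a sequence $K\to\infty$. Comparison with a leaf that branches off at depth $l$ gives $f_{s,l}(A(\lambda))\ge0$ for every $l$. The leaf is nonempty, so $\lambda$ lies in its closure and $p_sA(\lambda)\le\delta$.

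By compactness, for large $K$ we obtain a menu for the list with $c_h+2\delta$ in place of $c_h$. The vectors $x_s$ span a space of dimension at most $D=|I||J|+1$. By Carathéodory's theorem, (1) holds for this list with at most $D$ nonzero coefficients for each $(s,j)$.

**Step 2** (*Deterministic transitions*). The automaton will use its own actions as coins. For each $s$, choose an action $b_s$ with $\theta_s=p_s(b_s)\le1/2$. If $\theta_s=0$, move probability $\delta$ to $b_s$ and put $\theta_s=\delta$. This changes expected payoffs by $O(\delta)$. Let
$$L=\lceil\log_2(1/\delta)\rceil,\qquad\kappa_s=(1-\theta_s)\theta_s^L\le\delta.$$
For large $M$, let $\nu_{s,j}$ be the lottery that selects $s'\ne s$ with probability $\alpha_{s,j}(s')/(M\kappa_s)$, and $s$ otherwise.

In *mode* $s$ the automaton plays $p_s$. Whenever its realized action is not $b_s$, it stores the opponent's current action $j$ and sets a counter $l$ to 0. Whenever its action is $b_s$ and some $j$ is stored, it increases $l$ by one.

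When $l$ reaches $L$, the automaton draws the next mode from $\nu_{s,j}$. The draw takes at most $D$ stages. In each of them, a suitably biased mixed action decides whether to accept the next outcome of the lottery. The new mode starts with nothing stored. The transitions are deterministic, and there are at most $n(1+|J|(L+D))$ states.

Put $\Lambda_{s,j}=\kappa_s^{-1}\sum_{s'}\alpha_{s,j}(s')(x_{s'}-x_s)$, and define two potentials:

| State | $\Psi$ | $\psi$ |
|---|---|---|
| mode $s$, nothing stored | $Mx_s$ | $0$ |
| mode $s$, with $j$ and $l$ | $Mx_s+\theta_s^{L-l}\Lambda_{s,j}$ | $D\theta_s^{L-l}$ |
| in a draw, after $r$ of its stages | $M\,\mathbf E[x_{\text{next mode}}\mid\text{state}]$ | $D-r$ |

In a stage of mode $s$ against $j$, the expected increment of $\Psi$ is $\kappa_s\Lambda_{s,j}$, which is the right side of (1). The expected increment of $\psi$ is $D\kappa_s\le D\delta$. In a stage of a draw, $\Psi$ has expected increment zero and $\psi$ falls by at least one.

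Since $|g_h|\le2$, observation (P) applies to the potentials $\Psi_h-2\psi$ and the list with $c_h+C\delta$. ∎

### 5.3. Proof of Lemma 3

The tree repeatedly rescales the set of nearly optimal actions, in the spirit of iterative refinement (see Gleixner et al., 2016). Every round asks about the whole matrix. The point is that, in all but boundedly many rounds, the new information has dimension at most $\lfloor m^2/4\rfloor$.

We may assume that $\delta$ is small. Set
$$\rho=\exp\big(-\sqrt{\log(1/\delta)}\big),\qquad\gamma=\rho^2,\qquad L=\big\lceil\sqrt{\log(1/\delta)}\big\rceil+1 .$$
Multiply all matrices by $\rho$. Their entries are then at most $4\rho$ in absolute value, and accuracy $\rho^L\le\rho\delta$ suffices.

**Step 1** (*Frames*). Let $P_\varepsilon(A)=\{x\in\Delta_m:xA\le\varepsilon\}$. Let $G(A)$ be the matrix whose $m+m'$ rows are the linear forms $x_i$ and $-(xA)_j$. The *slack* of row $h$ at level $\varepsilon$ is $x_i$ or $\varepsilon-(xA)_j$, respectively. Let $w_h(\varepsilon;A)$ be its maximum on $P_\varepsilon(A)$.

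Suppose that $\operatorname{val}(A)\le0$. By parametric linear programming, $w_h$ is nonnegative, nondecreasing, concave, and piecewise affine on $[0,\infty)$, with at most $C$ pieces. It is positive for $\varepsilon>0$. It is at most 1 for rows of the first kind, and at least $\varepsilon$ for rows of the second kind. In particular,
$$\rho\,w_h(\varepsilon)\le w_h(\rho\varepsilon)\le w_h(\varepsilon),\qquad|G_hx|\le w_h(\varepsilon)\ \text{ on }P_\varepsilon .$$

Let $\operatorname{val}(\tilde A)\le0$. The *frame* of $\tilde A$ at level $\varepsilon$ consists of the weights $\tilde w_h=w_h(\varepsilon;\tilde A)$ and an invertible matrix $\Gamma$. We choose $\Gamma$ so that the affine function
$$Q(A)=\operatorname{diag}(\tilde w)^{-1}G(A)\Gamma$$
has orthonormal columns at $A=\tilde A$. Averaging the maximizers of the slacks gives $x^\circ\in P_\varepsilon(\tilde A)$ at which every slack is at least $\tilde w_h/(m+m')$.

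Call a matrix $A$ *close* to the frame if $\|Q(A)-Q(\tilde A)\|\le C_0\rho$, where $C_0$ is a large fixed constant. For small $\rho$, every close matrix has the following properties.

1. Its slacks at $x^\circ$ are at least $c\tilde w_h$.
2. If $\Gamma z\in P_\varepsilon(A)$, then $|z|\le C$.
3. The ratios $w_h(\varepsilon;A)/\tilde w_h$ and the singular values of $Q(A)$ lie in $[1/2,2]$.

To prove them, note that the slacks of $A$ and $\tilde A$ at $\Gamma z$ differ by at most $C_0\rho\tilde w_h|z|$. Property 2 holds for $\tilde A$ itself, and Property 1 follows.

If $x=\Gamma z\in P_\varepsilon(A)$, then $(x+\theta x^\circ)/(1+\theta)\in P_\varepsilon(\tilde A)$ for $\theta=C\rho|z|$. Hence $|z|\le C(1+\rho|z|)$, which gives Property 2. Thus $\theta=O(\rho)$. This mixing, applied in both directions, gives $w_h(\varepsilon;A)=(1+O(\rho))\tilde w_h$. The claim about singular values is immediate.

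**Step 2** (*The tree*). In round $l=0,\dots,L-1$ we have a frame at level $\rho^l$. We ask for the entries of $Q(A)$, rounded to the nearest multiple of $\gamma$. Round 0 uses the frame of the zero matrix, with unit weights and $\Gamma$ the identity.

A *witness* of a sequence of answers is a real matrix of value at most 0 whose entries of $Q$ are within $\gamma$ of the answers in every round. It need not belong to the current node. If there is no witness, the node is a *dead end*. Otherwise choose a witness $\tilde A$, and use its frame at level $\rho^{l+1}$ next.

All members and all witnesses of a node are close to all the frames defined so far. This is clear for the first frame. Inductively, consecutive frames satisfy
$$Q'(A)=DQ(A)E,\qquad D=\operatorname{diag}(\tilde w_h/\tilde w'_h),\quad E=\Gamma^{-1}\Gamma'.\tag{2}$$
Property 3 for the chosen witness $\tilde A$ gives $1/2\le D_h\le2/\rho$. Since $Q'(\tilde A)$ has orthonormal columns, it also gives $\|E\|\le4$. If $A$ is a member or a witness, the entries of $Q(A)-Q(\tilde A)$ are at most $2\gamma$ in absolute value. Therefore $\|Q'(A)-Q'(\tilde A)\|\le C_0\rho$.

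If a frame at level $\rho^L$ is reached, its point $x^\circ$ gives (a), by Property 1.

**Step 3** (*Dead ends*). Suppose that the round at level $\varepsilon$ produces a dead end containing $A$. In every frame $|\sum_i(\Gamma z)_i|\le C|z|$, because the weights of the first $m$ rows are at most 1. The other weights used so far are at least $\varepsilon$. So subtracting $c\gamma\varepsilon$ from $A$ changes each queried entry by at most $\gamma/2$. As there is no witness,
$$\operatorname{val}(A)>c\gamma\varepsilon.\tag{3}$$

We claim that no unit vector $z$ satisfies $Q(A)z\ge-\rho^3$. Otherwise, by Property 1, the vector $x=\Gamma z+\theta x^\circ$ with $\theta=C\rho^3$ satisfies $x\ge0$ and $xA\le\theta\varepsilon$. Put $s=\sum_ix_i$. Since $x^\circ A\le(1-c)\varepsilon$, for $\theta'=\theta/c$ we have
$$(x+\theta'x^\circ)/(s+\theta')\in P_\varepsilon(A).$$
Property 2 and $|z|=1$ now give $s\ge c$. Hence $\operatorname{val}(A)\le C\rho^3\varepsilon$, contradicting (3).

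It follows that the convex hull of the rows of $Q(A)$ contains the ball of radius $\rho^3$ around 0. We use the quantitative Steinitz theorem of Bárány et al. (1982): if the convex hull of a set in $\mathbb R^m$ contains the unit ball around 0, then the convex hull of at most $2m$ of its points contains a ball of radius $c(m)>0$ around 0.

Ask one more question, rounding $Q$ to multiples of $\rho^4$. In each resulting leaf, apply the theorem to one member. For every member of that leaf, no nonzero $z$ then makes all the selected rows nonnegative. The columns of $A$ that occur among these rows give (b).

**Step 4** (*Regular levels*). Fix $A$ with $\operatorname{val}(A)\le0$. On each of its pieces, $w_h$ has the form $a_h+b_h\varepsilon$ with $a_h,b_h\ge0$. We can therefore split $(0,1]$ into at most $C$ intervals, each with a set $T$ of rows such that
$$w_h\in[a_h,2a_h]\quad(h\notin T),\qquad w_h\in[b_h\varepsilon,2b_h\varepsilon]\quad(h\in T).$$

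On one such interval, consider the quadratic forms
$$\sum_{h\notin T}(G_hx/a_h)^2\quad\text{and}\quad\sum_{h\in T}(G_hx/b_h)^2 .$$
Their sum is positive definite, so they can be diagonalized simultaneously, with coefficients $\alpha_i$ and $\beta_i$ respectively. Take any frame at level $\varepsilon$ to which $A$ is close, and let $Q_T(A)$ consist of the rows in $T$. By Property 3 and the min–max principle, the squared singular values of $Q_T(A)$ are within constant factors of
$$\beta_i/(\alpha_i\varepsilon^2+\beta_i),\qquad i=1,\dots,m.$$

Call $\varepsilon=\rho^l$ *regular* for $A$ if $\varepsilon$ and $\rho\varepsilon$ lie in the same interval, and none of these $m$ numbers lies in $(\rho^6,1/2)$. Its *type* is $(T,r)$, where $r$ of the numbers are at least $1/2$. Each number lies in $(\rho^6,1/2)$ for at most four values of $l$. Thus all but $C$ levels are regular.

**Step 5** (*Counting*). Fix the answers up to the round at level $\varepsilon$, and hence the frames in (2). Consider their witnesses for which $\varepsilon$ is regular of type $(T,r)$. We show that these can witness at most $C\rho^{-r(m-r)}$ answers in the next round.

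Fix one such witness $A_0$, and let $A$ be another. By regularity and Property 3,
$$D_h\le C\quad(h\notin T),\qquad c/\rho\le D_h\le C/\rho\quad(h\in T).$$
So the rows of $Q'(A)-Q'(A_0)$ outside $T$ are $O(\gamma)$.

Let $Z$ and $Z_0$ be the best rank-$r$ approximations of $Q_T(A)$ and $Q_T(A_0)$. The approximation errors are $O(\rho^3)=O(\rho\gamma)$, and the pseudoinverses $Z^+$ and $Z_0^+$ have norm at most $C$. Moreover,
$$\|Z-Z_0\|\le C\gamma,\qquad\|ZE\|,\|Z_0E\|\le C\rho,$$
the latter because $Q'(A)$ and $Q'(A_0)$ are bounded.

Let $\Pi$ and $K$ be the orthogonal projections onto the column space and the kernel of $Z_0$. Then
$$(1-\Pi)(Z-Z_0)E=(1-\Pi)(Z-Z_0)Z^+ZE=O(\rho\gamma),$$
$$(1-K)E=Z_0^+Z_0E=O(\rho).$$
Consequently,
$$(Z-Z_0)E=\Pi(Z-Z_0)KE+O(\rho\gamma).$$
The matrices $\Pi YK$ form a space of dimension $r(m-r)$. Hence $Q'(A)-Q'(A_0)$ lies within $O(\gamma)$ of a fixed space of at most this dimension. Its norm is $O(\gamma/\rho)$. These matrices can therefore be covered by $C\rho^{-r(m-r)}$ balls of radius $\gamma$. Each ball is compatible with at most $C$ answers, as required.

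Now label each level of a witnessed sequence by its type for some witness, or as irregular. There are at most $C^L$ labelings, and each has at most $C$ irregular levels. Any round, including the extra round at a dead end, has at most $\rho^{-C}$ answers. Since $r(m-r)\le\lfloor m^2/4\rfloor$, the number of leaves is at most
$$C^L\rho^{-C}\rho^{-L\lfloor m^2/4\rfloor}.$$
Finally, $\rho^{-L}\le\delta^{-1}\rho^{-2}$. ∎

### 5.4. Proof of Theorem 2

We may assume that $\delta$ is small. Take the closure of a convex approachable subset of $F$, and let $F'$ be its intersection with the unit ball. For every $q\in\Delta(J)$ there is $p$ with $v(p,q)\in F'$. Otherwise, playing $q$ forever would keep the average payoff away from the set.

Let $u_1,\dots,u_N$ be a $\delta$-net of the unit sphere, and put $c_h=\max_{x\in F'}\langle u_h,x\rangle$. By the minimax theorem, $\operatorname{val}(A(\lambda))\le0$ for every $\lambda$. Thus no $A(\lambda)$ reaches a leaf of kind (b) in Lemma 3. This gives a tree as in Lemma 2, with exponent $\lfloor|I|^2/4\rfloor$.

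For the other exponent, first apply Lemma 3 to $2\delta-A^\top$. A leaf of kind (a) provides $q$ with $Aq\ge\delta$, so it contains no $A(\lambda)$. A leaf of kind (b) provides a set $I'$ of at most $2|J|$ rows with $\operatorname{val}(A_{I'})<2\delta$ throughout the leaf. Continue from that leaf by applying Lemma 3 to $A_{I'}-2\delta$. This produces $p$ with $pA\le3\delta$. The combined tree has exponent $\lfloor|J|^2/4\rfloor+|J|^2$.

Apply Lemma 2 to the smaller tree. A point of the unit ball that satisfies all the inequalities up to $C\delta$ is within $(C+2)\delta$ of $F'$. Rescaling $\delta$ completes the proof. ∎

### 5.5. Proof of Lemma 4

We look at $\Phi$ at finer and finer heights, and track the directions in which it is nearly affine. At each step we move along these directions so as to invalidate every action that could be used along all of them.

The sections below are analogues of Macbeath regions (Ewald et al., 1970), and the covering argument resembles that of Caffarelli and Gutiérrez (1996). The moves adapt an adversary argument from the query complexity of matrix games (see Hadiji et al., 2023).

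Suppose that the lemma fails, with a counterexample $\Phi_R$ for every integer $R$. Let $D=\dim\mathcal E$, and set
$$\theta=R^{-1/2},\qquad T=\log R,\qquad\alpha=T^{-D-1}.$$
We omit the index $R$ when possible.

**Step 1** (*Sections*). For $h\in[0,\infty]$, let
$$S(\zeta,h)=\{v:\Phi(\zeta+v)+\Phi(\zeta-v)-2\Phi(\zeta)\le h\}.$$
These sets are closed, convex, symmetric, and increasing in $h$. They satisfy $tS(\zeta,h)\subseteq S(\zeta,th)$ for $0<t\le1$. If a cell $P$ contains $\zeta$, then
$$S(\zeta,0)=(P-\zeta)\cap(\zeta-P).\tag{4}$$
We also have
$$v\in\tfrac12S(\zeta,h)\quad\Longrightarrow\quad\tfrac14S(\zeta,h)\subseteq S(\zeta+v,h)\subseteq4S(\zeta,h).\tag{5}$$

To check (5), translate and subtract a supporting function, so that $\zeta=0$, $\Phi\ge0$ and $\Phi(0)=0$. Then $\Phi(\pm2v)\le h$ and $\Phi(\pm v)\le h/2$. If $u\in S(0,h)$, then $\Phi(v\pm u/2)\le h$, so $u/2\in S(v,2h)$. If $u\in S(v,h)$, then $\Phi(v+u)+\Phi(v-u)\le2h$. Averaging these two points with $-v$ gives $u/2\in S(0,2h)$.

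**Step 2** (*Exceptional points*). Call $\zeta$ *balanced* if it lies in a cell $P$ such that
$$-\theta\big((P-\zeta)\cap\mathbb B_1\big)\subseteq P-\zeta .$$
A convex body $K$ with centroid $o$ satisfies $-(K-o)\subseteq D(K-o)$. Therefore, if $\zeta\in o+(1-(D+1)\theta)(K-o)$, then $\zeta-\theta(K-\zeta)\subseteq K$. Apply this to the distinct full-dimensional bodies $P_s\cap\mathbb B_{T+1}$, whose interiors are disjoint. The unbalanced points of $\mathbb B_T$ then lie in a measurable set $H_0$ of volume at most $C\theta T^D$.

For $h>0$, put
$$N(\zeta,h)=\zeta+\tfrac12\big(S(\zeta,h)\cap\mathbb B_T\big).$$
This set has $\zeta$ in its interior. Given $H_i$, let $H_{i+1}$ be its union with the interiors of all the sets $N(\zeta,h)$ in which $H_i$ has relative volume at least $\alpha$.

Suppose that $N(\zeta,h)$ meets $N(\zeta',h')$ and $h'\le h$. Applying (5) at a common point gives $S(\zeta',h')\subseteq16S(\zeta,h)$. Hence $N(\zeta',h')$ lies in the 34-fold dilation of $N(\zeta,h)$ about $\zeta$.

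Cover any compact subset of the added interiors by finitely many of them, and select disjoint ones in decreasing order of $h$. This gives
$$\operatorname{vol}(H_{i+1})\le(1+34^D/\alpha)\operatorname{vol}(H_i).$$
In particular, $\operatorname{vol}(H_k)\to0$ as $R\to\infty$.

**Step 3** (*Linear algebra*). For a subspace $U\subseteq\mathbb R^k$, let $\mathcal S_U=\{B\in\mathcal S:BU=0\}$. For a subspace $\Xi\subseteq\mathcal S$, let $\mathcal U(\Xi)$ consist of the ranges of its elements of maximal rank, together with the limits of such ranges. These subspaces have even dimension. We need two facts.

(i) *If $U\in\mathcal U(\Xi)$, then $\Xi\perp\mathcal S_U$.*

This is the argument of Flanders (1962). Let $\xi$ have maximal rank and range $U$, and let $\Pi$ project onto $U^\perp$. For $\xi'\in\Xi$, the Schur complement of the $U$-block of $\xi+t\xi'$ is $t\Pi\xi'\Pi+O(t^2)$. It vanishes by maximality, so $\Pi\xi'\Pi=0$. The conclusion passes to limits.

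(ii) *If $\Xi\subseteq\Xi'$, then every $U\in\mathcal U(\Xi)$ is contained in some $U'\in\mathcal U(\Xi')$.*

Indeed, the elements of maximal rank are dense in $\Xi'$. Approximate an element of $\Xi$ by such elements and take a limit of their ranges. This proves the claim when $U$ is a range, and compactness gives the general case.

Say that $W\in\mathcal S$ *defeats* $U$ if there are strictly positive vectors $q,g$ with $Wq-g\perp U$. This condition is open in $W$. It implies that no $y\in U\cap\Delta_k$ satisfies $yW\le0$, because $yWq=\langle y,g\rangle>0$.

Suppose that $W=W(\zeta)$ defeats $U$ and that $\dim U^\perp\ge2$. We claim that, for all sufficiently large $t_0$ and sufficiently small $\gamma>0$, the following hold.

(iii) *For every subspace $U'$ with $U\subseteq U'\ne\mathbb R^k$, there is $B\in\mathcal S_U$ with $|B|\le t_0$ such that $W(\zeta')$ defeats $U'$ whenever $|\zeta'-\zeta-(0,B)|\le\gamma$.*

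(iv) *For large $R$, no cell of $\Phi_R$ comes within $2\gamma$ of all the points $\zeta+(0,B)$ with $B\in\mathcal S_U$ and $|B|\le4t_0$.*

For (iii), put $b=Wq-g$. Choose a unit vector $e\perp U'$ with $\langle e,q\rangle\ge0$. For a small $\beta>0$ independent of $e$, the vectors $q'=q+\beta e$ and $g'=g+\beta We$ are at least $q/2$ and $g/2$. Set
$$B=\frac{eb^\top-be^\top}{\langle e,q'\rangle}.$$
Then $B\in\mathcal S_U$, $|B|\le2|b|/\beta$, and $(W+B)q'-g'$ is a multiple of $e$. So $W+B$ defeats $U'$, with a margin that is uniform in $U'$.

For (iv), the action $y$ of such a cell would satisfy $y(W+B)\le C_\zeta\gamma+1/R$ for all the indicated $B$, where $C_\zeta$ depends only on $\zeta$. If this happened with $t_0\to\infty$, $\gamma\to0$ and $R\to\infty$, a limit $y\in\Delta_k$ would satisfy $y(W+B)\le0$ for every $B\in\mathcal S_U$. Then $yB=0$ for all such $B$. Since $\dim U^\perp\ge2$, this forces $y\in U$. That is impossible, because $W$ defeats $U$.

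**Step 4** (*Raising the rank*). We pass to subsequences freely. Convergence of closed sets means locally uniform convergence of their distance functions. Every sequence of sections has a convergent subsequence.

Suppose that $S(\zeta_R,h_R)\to S_\infty$. Let $\mathcal L$ be the largest linear subspace contained in $S_\infty$. We associate with the sequence the space
$$\Xi=\{B\in\mathcal S:(0,B)\in\mathcal L\}^\perp\subseteq\mathcal S .$$

At stage $i$ of the construction we have:

- convergent points $\zeta_R\to\zeta$ with $\zeta_R\notin H_{k-i}$;
- heights $h_R>0$ for which the sections converge, with associated space $\Xi$;
- a subspace $U\in\mathcal U(\Xi)$ of dimension at least $2i$, which is either $\mathbb R^k$ or is defeated by $W(\zeta)$.

For $i=0$, take $\zeta_R\to0$ outside $H_k$, with $h_R=\infty$ and $U=\{0\}$.

Suppose that $U\ne\mathbb R^k$. Its codimension is even, so we may choose $t_0$ and $\gamma$ as in Step 3. Let $h'_R$ be the least $h\ge0$ such that
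$$d\big((0,B),S(\zeta_R,h)\big)\le\gamma\quad\text{for all }B\in\mathcal S_U\text{ with }|B|\le4t_0.\tag{6}$$
It exists because $\Phi$ is finite and $S(\zeta_R,h)=\bigcap_{h'>h}S(\zeta_R,h')$. For large $R$, fact (i) gives $h'_R\le h_R$, while (4) and (iv) give $h'_R>0$.

Let $\Xi'\supseteq\Xi$ be the space associated with a limit of $S(\zeta_R,h'_R)$. It is not orthogonal to $\mathcal S_U$. Otherwise the limit would contain $\{0\}\times\mathcal S_U$. Since $S(\zeta_R,h'_R/2)\supseteq\frac12S(\zeta_R,h'_R)$, condition (6) would then hold at $h'_R/2$ for large $R$.

By (i) and (ii), some $U'\in\mathcal U(\Xi')$ strictly contains $U$. If $U'=\mathbb R^k$, keep the points $\zeta_R$, with heights $h'_R$.

Otherwise, take $B$ from (iii). By (6), there is $v_R\in S(\zeta_R,h'_R)$ within $\gamma$ of $(0,4B)$. For large $R$, the set
$$\zeta_R+\frac{v_R}4+\frac{\gamma}{4T}\big(S(\zeta_R,h'_R)\cap\mathbb B_T\big)$$
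lies in $N(\zeta_R,h'_R)$ and has relative volume $(\gamma/2T)^D>\alpha$. Since $\zeta_R\notin H_{k-i}$, it contains a point $\zeta'_R\notin H_{k-i-1}$.

A limit $\zeta'$ of these points is within $\gamma$ of $\zeta+(0,B)$, so $W(\zeta')$ defeats $U'$. By (5), any limit of $S(\zeta'_R,h'_R)$ has the same associated space $\Xi'$. This completes stage $i+1$.

After at most $k/2$ steps we have $U=\mathbb R^k$. The final space $\Xi$ then contains an invertible matrix $\xi$.

**Step 5** (*A supporting function*). Consider the final points and heights. Since $\xi\in\Xi$, there is a linear function $f$ that vanishes on $\mathcal L$ and has $Z$-coefficient $\xi$. The set $S_\infty$ is the sum of $\mathcal L$ and a compact set. After rescaling $f$ and $\xi$, we may assume $f\le1$ on $S_\infty$.

Polarity is continuous for closed convex sets containing 0 (Rockafellar and Wets, 1998, Chapter 11). So there are linear functions $f_R\to f$ with $f_R\le1$ on $S(\zeta_R,h_R)$.

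For large $R$, the point $\zeta_R$ is balanced in some cell $P$. Put $P'=P-\zeta_R$ and $K=P'+\mathbb B_1$. By (4), $f_R\le1$ on $P'\cap(-P')$.

Let $v\in K\cap(-K)$, and choose $v_\pm\in P'$ within distance 1 of $\pm v$. Their midpoint $u$ lies in $P'\cap\mathbb B_1$, so $-\theta u\in P'$. By convexity,
$$\pm\frac{\theta}{1+\theta}(v_+-u)\in P'.$$
Therefore $f_R(v)\le2/\theta+2\|f_R\|\le3/\theta$ for large $R$.

The polar of $K\cap(-K)$ is the convex hull of $K^\circ$ and $-K^\circ$. Hence $f_R=f_+-f_-$ with $f_\pm\in(3/\theta)K^\circ$. For $t\in[0,1]$, the function $f_-+tf_R$ also lies in $(3/\theta)K^\circ$. Thus its norm and its supremum on $P'$ are at most $3\sqrt R$.

The determinant of its $Z$-coefficient is a polynomial of degree $k$ in $t$, whose leading coefficient tends to $\det\xi\ne0$. All norms on polynomials of degree at most $k$ are equivalent. So for a suitable $t\in[0,1]$ the absolute value of this determinant is bounded below, independently of $R$. For large $R$, the function $\Phi_R$ therefore satisfies the conclusion of the lemma, a contradiction. ∎

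### 5.6. Proof of Theorem 3

We show that many cells are needed near a saddle-shaped surface of low-rank matrices. A saddle plays a similar role in the lower bound of Chazelle (1984) for convex partitions.

Let $k=2\lfloor m/4\rfloor$. We may assume that $\delta$ is small. Suppose that an automaton of size $n$ meets the requirement.

**Step 1** (*The menu*). Extend each skew-symmetric $2k\times2k$ matrix to $m$ actions by treating the additional actions as copies of the first. Choose a simplex in the space of these matrices that contains a sufficiently large fixed ball around 0. For each vertex $A_h$, the inequality $\langle A_h,x\rangle\le C\delta$ holds on $B(\{0\},\delta)$.

Apply Lemma 1, pass to barycentric coordinates, and add up the probabilities of the copies. We obtain at most $n$ affine functions $\ell_s$ and actions $p_s\in\Delta_{2k}$ such that, for $A$ in the simplex,
$$\ell_s(A)=\max_{s'}\ell_{s'}(A)\quad\Longrightarrow\quad p_sA\le C\delta.\tag{7}$$

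Restrict attention to the affine family
$$A(X,w)=\begin{pmatrix}w&-X^\top\Omega\\-\Omega X&\Omega\end{pmatrix},\qquad(X,w)\in\mathcal E .$$
Its bilinear form at $(y,z)$ and $(y',z')$ is
$$(z-Xy)^\top\Omega(z'-Xy')+y^\top(w-X^\top\Omega X)y'.\tag{8}$$

**Step 2** (*Local coordinates*). Let $R$ be as in Lemma 4, and let $\sigma=C_1R\delta$, with $C_1$ chosen below. For $X_0\in[2,3]^{k\times k}$, introduce affine coordinates $\zeta=(Y,Z)$ by
$$X=X_0+\sqrt\sigma\,Y,$$
$$w=X_0^\top\Omega X_0+\sqrt\sigma\,(X_0^\top\Omega Y+Y^\top\Omega X_0)+\sigma Z .$$
Then $w-X^\top\Omega X=\sigma W(\zeta)$. For small $\delta$ and $\zeta\in\mathbb B_R$, the entries of $X$ lie in $[1,4]$ and (7) applies.

Let $\zeta\in\mathbb B_R$ lie in the cell of $s$, and write $p_s=(y,z)$. Test (7) against the nonnegative vectors $(e_b,Xe_b+u)$ with $|u|\le1$. By (8),
$$(z-Xy)^\top\Omega u+\sigma\,y^\top W(\zeta)e_b\le C\delta .$$
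Maximizing over $u$ shows that $|z-Xy|\to0$ uniformly as $\delta\to0$. Since $(y,z)$ is a probability vector, $\sum_by_b\ge1/(10k)$ for small $\delta$.

Taking $u=0$ and normalizing $y$ now gives $y_s\in\Delta_k$ with $y_sW(\zeta)\le C\delta/\sigma$. This constant $C$ does not depend on $C_1$. For $C_1$ large, the hypothesis of Lemma 4 holds.

For every $X_0$, Lemma 4 thus provides an index $s(X_0)$, a point of its cell, and a linear function with $Z$-coefficient $\xi(X_0)$. The singular values of $\xi(X_0)$ lie in $[c_0,R]$, where $c_0=R^{-k}$.

**Step 3** (*One cell serves few points*). Suppose that $s(X_0)=s(X_1)$, and put $V=(X_1-X_0)/\sqrt\sigma$. In the coordinates centered at $X_0$, the point selected for $X_1$ has
$$Y=V+O(1),\qquad Z=Y^\top\Omega Y+O(1).$$
It belongs to the same cell, so the bound in Lemma 4 gives
$$\langle\xi(X_0),V^\top\Omega V\rangle\le C(1+|V|).$$

Divide the matrices $\xi(X_0)$ into at most $C$ classes of diameter at most $c_0/2$. Fix a class, a member $\xi$ of it, and an index $s$. Let $\mathcal X$ be the closure of the set of $X_0$ with this class and index. For any two points of $\mathcal X$,
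$$\langle\xi,V^\top\Omega V\rangle-\tfrac{c_0}2|V|^2\le C(1+|V|).\tag{9}$$

Choose an orthonormal basis that puts $\xi$ into $2\times2$ skew-symmetric blocks, with parameters $\xi_l\ge c_0$. Let $V_1,\dots,V_k$ be the images of the basis vectors under $V$. Then
$$\langle\xi,V^\top\Omega V\rangle=2\sum_l\xi_l\,V_{2l-1}^\top\Omega V_{2l}.$$
The equations $V_{2l-1}=\Omega V_{2l}$ define a subspace of dimension $k^2/2$, on which this form is at least $c_0|V|^2$.

By (9), every translate of this subspace meets $\mathcal X$ in a set of diameter at most $C\sqrt\sigma$. Fubini's theorem gives $\operatorname{vol}(\mathcal X)\le C\delta^{k^2/4}$. At most $Cn$ such sets cover $[2,3]^{k\times k}$, which has volume 1. Therefore
$$n\ge c\,\delta^{-k^2/4}=c\,\delta^{-\lfloor m/4\rfloor^2}.\qquad∎$$

### 5.7. Proof of Theorem 1

The upper bound is Theorem 2. For the lower bounds it suffices to consider $m\times m$ games. Indeed, duplicating actions does not decrease $n_{\rm pub}$: the choice among copies of player 1's action can be simulated within a random transition, and player 2 may ignore his copies.

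Theorem 3 gives the bound $\lfloor m/4\rfloor^2$. The bound $m-1$ follows by counting mixed actions, in the spirit of Peng and Zhang (2023). Let the $h$-th coordinate of $v_{i,j}$ be
$$\big(\mathbf 1_{h=j}-\mathbf 1_{i=j}\big)/\sqrt m .$$
The nonpositive orthant is approachable, since against any $q$ player 1 can choose its most likely action. Apply Lemma 1 to the inequalities $x_h\le\delta$. For every $\lambda\in\Delta_m$, some $p_s$ satisfies $\lambda_j-p_s(j)\le\sqrt m\,\delta$ for all $j$. Thus the actions $p_s$ form a $C\delta$-net of $\Delta_m$, and there are at least $c\,\delta^{-(m-1)}$ of them.

The statements for $n_{\rm det}$ follow from $n_{\rm pub}\le n_{\rm det}$ and Theorem 2. ∎
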